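# ON THE SUPREMUM OF SAMPLE EMPIRICAL PROCESSES: MASSART'S INEQUALITY AT EVERY LEVEL FOR NON-INFORMATIVE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let independent, identically distributed observations carry nonnegative sampling weights that are independent of them. We prove that the one-sided Dvoretzky–Kiefer–Wolfowitz–Massart inequality holds at every level, with unchanged constants, when the sample size is replaced by Kish's effective sample size. No further condition on the design is needed. In the same setting we obtain an exponential tightness bound and a rate of convergence for the one-sided supremum.

**RÉSUMÉ.** Pour des observations i.i.d. munies de poids positifs ou nuls indépendants de celles-ci, l'inégalité unilatérale de Dvoretzky–Kiefer–Wolfowitz–Massart reste vraie à tout niveau, avec les mêmes constantes, si l'on utilise la taille effective de Kish. Dans le même cadre, nous obtenons une borne exponentielle de tension et une vitesse de convergence pour le supremum unilatéral.

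## 1. INTRODUCTION

Confidence bands and goodness-of-fit tests depend on the largest deviation between an estimated distribution function and its target. For the empirical distribution function $F_n$ of $n$ independent observations from $F$,

$$P\Big(\sqrt n\,\sup_t\,(F_n(t)-F(t))>\lambda\Big)\le e^{-2\lambda^2},\qquad \lambda>0. \tag{1.1}$$

Dvoretzky, Kiefer and Wolfowitz (1956) obtained this bound up to a constant factor. Massart (1990) proved it when the right side is at most $1/2$, and Reeve (2024) proved it for all $\lambda$. The right side is the tail of the maximum of a Brownian bridge, so the limit law is conservative at every sample size.

Survey estimators use unequal, random weights. Rubin-Bleuer (2003) studied them in a joint design-model space. She gave a Glivenko–Cantelli theorem, and a weak convergence theorem for certain one-stage designs with a positive sampling fraction and conditions on the weights. Functional limit theorems for wider classes of designs are due to Boistard, Lopuhaä and Ruiz-Gazen (2017), Bertail, Chautru and Clémençon (2017), and Han and Wellner (2021), as corrected by Popov (2026) and Han (2026). These theorems do not give the coverage of a band in a finite sample.

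Exponential bounds for weighted empirical distribution functions go back to Singh (1975) and Marcus and Zinn (1984), who allow non-identical distributions. Pournaderi and Xiang (2024) and Pournaderi (2026) treat likelihood-ratio weights, with unspecified universal constants. None of these bounds reduces to (1.1) for equal weights.

We prove that (1.1) holds for all nonnegative weights $w_j$ and all $\lambda>0$, with $n$ replaced by $(\sum w_j)^2/\sum w_j^2$. The bound is best possible at each $\lambda$. The only assumption is that, given the sample and the design information, the observations are independent with common distribution $F$. This is the model used in Section 4 of Rubin-Bleuer (2003). We do not treat informative designs or centring at the finite population distribution function, both of which occur in the asymptotic work cited above.

Section 2 fixes the setting. Section 3 proves the inequality and deduces a Glivenko–Cantelli criterion and a bound for clustered observations. Section 4 treats tightness and weak convergence. The Appendix contains a deterministic inequality needed in Section 3.

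## 2. THE DESIGN-MODEL SPACE AND THE WEIGHTS

A population of size $N$ has study variables $X^N=(X_1,\dots,X_N)$ and design information $Z^N$. A sample $s$ is drawn with probabilities determined by $Z^N$. As in Rubin-Bleuer (2003), $P_{d,m}$ denotes the joint law of the population and the sample. Let $\mathcal G_N=\sigma(s,Z^N)$.

**Definition 2.1. Weights.** A system of weights is a $\mathcal G_N$-measurable vector $(w_1,\dots,w_N)$ with nonnegative entries, not all zero. Put

$$W=\sum_j w_j,\qquad Q=\sum_j w_j^2,\qquad n_e=\frac{W^2}{Q},\qquad \rho_N=\frac{\max_j w_j}{\sqrt Q}.$$

The number $n_e$ is the effective sample size of Kish (1965). The sample empirical distribution function is

$$\hat F_N(t)=\frac1W\sum_j w_j\,I(X_j\le t).$$

For a design without replacement one may take $w_j=I(j\in s)/\pi_j$, where $\pi_j$ is the inclusion probability. For $n$ draws with replacement and probabilities $p_j$, one may take $w_j=J_j/(np_j)$, where $J_j$ counts the selections of unit $j$. Trimmed weights and nonnegative weights calibrated on $Z^N$ are also covered. An empty sample is understood to be redrawn.

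Except in Corollary 3.2, we assume:

**(M)** Given $\mathcal G_N$, the $X_j$ are independent with common distribution function $F$.

Condition (M) holds under every design if $X^N$ is an i.i.d. sample independent of $Z^N$.

**Remark 2.1.** Under (M) we may fix the weights, discard those equal to zero, and write $X_j=F^{-1}(U_j)$ with independent uniform $U_j$. Then $\hat F_N-F=V(F)/W$, where

$$V(u)=\sum_j w_j\{I(U_j\le u)-u\},\qquad 0\le u\le1.$$

The substitution $U_j\mapsto1-U_j$ turns lower deviations of $V$ into upper deviations and reverses time. With the weights fixed, we write $P$ and $E$ for probability and expectation.

## 3. A GLIVENKO–CANTELLI INEQUALITY WITH EXACT CONSTANTS

**Theorem 3.1.** Assume (M). For every $N$, every system of weights and every $\lambda>0$,

$$P_{d,m}\Big(\sqrt{n_e}\,\sup_t\,(\hat F_N(t)-F(t))>\lambda\ \Big|\ \mathcal G_N\Big)\le e^{-2\lambda^2}. \tag{3.1}$$

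The same bound holds for $F-\hat F_N$, and twice the bound holds for $|\hat F_N-F|$. More generally, for $0<\mu\le\lambda$,

$$P_{d,m}\Big(\sqrt{n_e}\,(\hat F_N(t)-F(t))>\lambda(1-F(t))+\mu F(t)\ \text{for some }t\ \Big|\ \mathcal G_N\Big)\le e^{-2\lambda\mu}. \tag{3.2}$$

We first express the crossing probability as the Laplace transform of a passage time. We then bound this transform by an exponential tilt that varies with time, and finally choose the tilt according to the weights.

Fix positive weights. Let $\mathcal E_j$ be independent standard exponential variables, and for $x>0$ put

$$Y_j(t)=\Big(w_j-\frac{\mathcal E_j}{t}\Big)_+,\qquad Y(t)=\sum_jY_j(t),\qquad \tau=\inf\{t>0:Y(t)>x\}.$$

The process $Y$ is continuous, vanishes near $0$, increases strictly once positive, and tends to $W$. Thus $\tau<\infty$ exactly when $x<W$, and then $Y(\tau)=x$. The law of $Y_j(t)$ is

$$e^{-tw_j}\big\{\delta_0(du)+te^{tu}I(0<u<w_j)\,du\big\}. \tag{3.3}$$

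The next identity is related to the ballot formulas of Takács (1967) and to the tree encoding of $V$ in Aldous, Miermont and Pitman (2004). We prove it directly, using reverse martingales as Reeve (2024) does for equal weights.

**Lemma 3.1. A passage time identity.** For $x,c>0$, with $e^{-\infty}=0$,

$$P\big(V(u)>x(1-u)+cu\ \text{for some }u\in[0,1]\big)=Ee^{-c\tau}.$$

**Proof:** Both sides vanish if $x\ge W$, so let $x<W$. For a set $S$ of labels, let $w(S)=\sum_{j\in S}w_j$, and let $\tau_S$ be the passage time formed from those labels only. For $v>0$ with $v\ge w(S)-x$, define

$$f(S,v)=E\big[e^{-(v+x-w(S))\tau_S};\ \tau_S<\infty\big].$$

Then $0\le f\le1$, and $f(S,v)=1$ if $v=w(S)-x$.

Decompose this expectation according to $R=\{j\in S:\mathcal E_j<w_j\tau_S\}$. A given set $R$ can occur only if $w(R)>x$, and then $\tau_S$ equals

$$T_R=\frac{\sum_{j\in R}\mathcal E_j}{w(R)-x}.$$

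It occurs exactly when $\mathcal E_j<w_jT_R$ for $j\in R$ and $\mathcal E_j\ge w_jT_R$ for $j\in S\setminus R$. The first group of conditions defines a cone $K_R\subset(0,\infty)^R$. Integrating out the variables in $S\setminus R$ gives the factor $e^{-w(S\setminus R)T_R}$. The density of the remaining variables is $e^{-(w(R)-x)T_R}$. Hence the contribution of $R$ is the Lebesgue integral of $e^{-vT_R}$ over $K_R$. By homogeneity,

$$f(S,v)=\sum_{R\subset S}C_R\,v^{-|R|},$$

where the finite constants $C_R$ do not depend on $S$ or $v$, and $C_R=0$ if $w(R)\le x$.

Let $L=W-x+c$ and $S_v=\{j:LU_j<v\}$ for $0<v\le L$. Given $(S_{v'})_{v'\ge v}$, the variables $LU_j$, $j\in S_v$, are independent and uniform on $(0,v)$. Therefore

$$M(v)=\sum_RC_R\,v^{-|R|}I(R\subset S_v)$$

is a martingale as $v$ decreases from $L$, and it is right-continuous in that direction.

The event in the lemma is that $w(S_v)-v>x$ for some $v$. In reverse time, $w(S_v)-v$ starts at $x-c$ and rises continuously between downward jumps. So the event occurs exactly when this process hits $x$ at some $v>0$. Until the first hit, $M(v)=f(S_v,v)\in[0,1]$, and at the hit $M=1$. If there is no hit, $M(v)=0$ for small $v$. By optional stopping and bounded convergence, the probability is $M(L)=Ee^{-c\tau}$. •

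For $0\le r<1$ and $z\ge0$, define $y=y(r,z)\ge0$ and $h=h(r,z)$ by

$$(1-r)y+r(e^y-1)=z,\qquad h=e^y-1-y. \tag{3.4}$$

In particular, $y=z-rh$.

**Lemma 3.2. A moving tilt.** Let $0<x<W$ and $0<r_*\le1$. Let $p$ be positive and continuous on $[0,r_*)$, and put

$$t(r)=\int_0^r\frac{p(v)}{1-v}\,dv,\qquad \theta(r)=\frac{t(r)}r,\qquad \Gamma(r)=\int_0^r\sum_jh(v,p(v)w_j)\,dv.$$

If $t(r)\to\infty$ as $r\uparrow r_*$, then

$$Ee^{-x\tau}\le\sup_{0<r<r_*}e^{\Gamma(r)-x\theta(r)}.$$

**Proof:** Put $\eta=\theta-t$, evaluate $Y$ and $Y_j$ at $t(r)$, and define $\sigma$ by $t(\sigma)=\tau$. Since $\eta'=(p-\theta)/r$ and $\eta t'/t=p/r$, for almost every $r$ we have

$$\frac{d}{dr}(\eta Y_j)=D_j:=\frac{pw_j-\theta Y_j}{r}\,I(Y_j>0).$$

Write $h_j=h(r,pw_j)$ and $y_j=pw_j-rh_j$. For every $\ell>0$, formula (3.3) and $t=r\theta$ give

$$
\begin{aligned}
E\big[e^{\eta Y_j}(D_j-h_j);\,Y_j<\ell\big]
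&=e^{-tw_j}\Big\{-h_j+\int_0^{\theta(\ell\wedge w_j)}(y_j-v)e^v\,dv\Big\}\\
&\le e^{-tw_j}\Big\{-h_j+\int_0^{y_j}(y_j-v)e^v\,dv\Big\}=0.
\end{aligned}
$$

Condition on the other coordinates and take $\ell=x-\sum_{i\ne j}Y_i$. Values $\ell\le0$ contribute nothing. As $\{\sigma>r\}=\{Y<x\}$, we obtain

$$E\big[e^{\eta Y}(D_j-h_j);\,\sigma>r\big]\le0. \tag{3.5}$$

The process $A(r)=e^{\eta Y-\Gamma}$ satisfies $A(0+)=1$, and for $r_1<r_*$,

$$A(\sigma\wedge r_1)=1+\int_0^{r_1}I(\sigma>r)\,A(r)\sum_j(D_j-h_j)\,dr.$$

Fubini's theorem applies, because $p$, $\theta$ and $A$ are bounded on $(0,r_1]$ and $P(Y_j>0)\le r\theta w_j$. By (3.5), $EA(\sigma\wedge r_1)\le1$. Fatou's lemma gives $EA(\sigma)\le1$. Since $A(\sigma)=e^{-x\tau}e^{x\theta(\sigma)-\Gamma(\sigma)}$, the lemma follows. •

**Proof of Theorem 3.1:** We shall show that

$$Ee^{-x\tau}\le e^{-2x^2/Q},\qquad 0<x<W. \tag{3.6}$$

For $x\ge W$ this is trivial. Jensen's inequality then gives $Ee^{-c\tau}\le e^{-2xc/Q}$ for $0<c\le x$. The theorem follows from Lemma 3.1 and Remark 2.1, with $x=\lambda\sqrt Q$ and $c=\mu\sqrt Q$.

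*Auxiliary functions.* With $y$ as in (3.4), define the following functions of $(r,z)$:

$$b=\frac1{1-r+re^y},\qquad a=be^y,\qquad \xi=b(e^y-1),\qquad g=\int_0^zb(r,v)^3\,dv.$$

They satisfy

$$r\xi=1-b,\qquad ra=1-(1-r)b,\qquad z+(1-r)h=e^y-1. \tag{3.7}$$

Differentiating (3.4), with subscripts denoting partial derivatives, we find

$$
\begin{gathered}
y_z=b,\quad h_z=\xi,\quad \xi_z=ab^2,\quad b_z=-rab^2,\quad(\log a)_z=(1-r)b^2,\\
y_r=-hb,\quad h_r=-h\xi,\quad(\log a)_r=-\xi-(1-r)hb^2.
\end{gathered}\tag{3.8}
$$

Comparing derivatives in $z$ also gives

$$g=\frac{\log a}{(1-r)^2}-\frac{r\xi}{1-r}. \tag{3.9}$$

*Choice of the tilt.* Define $p=p(r)$ by

$$\sum_j\int_0^{w_j}\log a(r,pu)\,du=x. \tag{3.10}$$

As $p$ goes from $0$ to $\infty$, the left side increases strictly from $0$ to $W\log(1/r)$. There is therefore a unique positive solution for $0\le r<r_*:=e^{-x/W}$. It is continuous on $[0,r_*)$, and smooth on $(0,r_*)$ by the implicit function theorem. Since $\log a(0,z)=z$,

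$$p(0)=2x/Q.$$

At a given $r$, write

$$\langle\varphi\rangle=\sum_j\int_0^{pw_j}\varphi(r,z)\,dz,\qquad d=\frac{\langle\xi(1+b)\rangle}{\langle zb^2\rangle},\qquad \Delta=d\,zb^2-\xi(1+b).$$

Then $\langle\Delta\rangle=0$, and (3.10) reads $\langle\log a\rangle=xp$. Also $d\ge2$, because $\xi\ge zb$ and $b\le1$. Differentiating (3.10) and using (3.7) and (3.8), we get

$$(1-r)\frac{p'}p=\frac{\langle\xi+(1-r)hb^2\rangle}{\langle zb^2\rangle}=d-1. \tag{3.11}$$

In particular, $p$ increases. Since $ra<1$, equation (3.10) gives

$$p\,W\log(r_*/r)=\Big\langle\log\frac1{ra}\Big\rangle\ge\int_0^{p(0)w_1}\log\frac1{ra(r,z)}\,dz.$$

The last integral has a positive limit as $r\uparrow r_*$. Thus $p(r)$ is at least a constant multiple of $1/(r_*-r)$ near $r_*$. Hence $t(r)\to\infty$, and Lemma 3.2 applies.

*Monotonicity of the exponent.* Put $\Psi=\Gamma-x\theta$ and $H=\Gamma'=\langle\xi\rangle$. Since $\Psi(0+)=-xp(0)=-2x^2/Q$, it suffices to prove $\Psi'\le0$. The function $r^2\Psi'=r^2H-x(rt'-t)$ tends to zero at $0$, and

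$$(r^2\Psi')'=-r\,(xt''-rH'-2H). \tag{3.12}$$

By (3.11), $t''=d\,p/(1-r)^2$, so

$$xt''=\frac{d\,\langle\log a\rangle}{(1-r)^2}.$$

By (3.7), (3.8) and (3.11),

$$(1-r)H'=\sum_j\big[d\,z\xi-\xi(e^y-1)\big]_{z=pw_j}=\langle d\,\xi+a\Delta\rangle.$$

Here we used $(z\xi)_z=\xi+zab^2$ and $(\xi(e^y-1))_z=a\xi(1+b)$. Moreover, $\langle ra\Delta\rangle=-(1-r)\langle b\Delta\rangle$ by (3.7). Combining these identities with (3.9) yields

$$xt''-rH'-2H=d\,\langle g+zb^3\rangle-\langle\xi(2+b+b^2)\rangle. \tag{3.13}$$

Lemma A.1 in the Appendix shows that the right side is nonnegative. By (3.12), $\Psi'\le0$, and (3.6) is proved. •

**Remark 3.1.** The right side of (3.2) is the exact crossing probability for a Brownian bridge (Doob, 1949). The restriction $\mu\le\lambda$ cannot simply be dropped. For one observation, continuous $F$ and $\lambda<1$, the crossing probability is $(1-\lambda)/(1-\lambda+\mu)$, which exceeds $e^{-2\lambda\mu}$ for large $\mu$.

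**Corollary 3.1. Bands and consistency.** Assume (M). For $0<\gamma<1$, the band

$$\hat F_N\pm\sqrt{\log(2/\gamma)/(2n_e)}$$

contains $F$ everywhere with probability at least $1-\gamma$. If $F$ is not a point mass, then $\sup_t|\hat F_N(t)-F(t)|\to0$ in $P_{d,m}$ if and only if $n_e\to\infty$ in $P_{d,m}$.

**Proof:** The coverage and the sufficiency follow from Theorem 3.1. For necessity, choose $t$ with $0<F(t)<1$. Condition on $\mathcal G_N$ and on all observations except one of largest weight. Then $\hat F_N(t)$ takes two values, which differ by $\max_jw_j/W\ge1/n_e$. Hence $|\hat F_N(t)-F(t)|\ge1/(2n_e)$ with conditional probability at least $\min\{F(t),1-F(t)\}$. •

Because (3.1) holds at all levels, it also controls convex moments. This permits dependence within primary sampling units. The step from convex moments to tails is the one used in Bretagnolle's inequality; see Shorack and Wellner (1986, Chapter 25).

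**Corollary 3.2. Clustered observations.** Let unit $l$ of cluster $j$ have value $X_{jl}$ and weight $w_{jl}$. Suppose that, given $\mathcal G_N$, the clusters are independent and every $X_{jl}$ has distribution function $F$. Dependence within clusters is arbitrary. Put $W_j=\sum_lw_{jl}$ and $n_c=(\sum_jW_j)^2/\sum_jW_j^2$. Then, for $\lambda>0$,

$$P_{d,m}\Big(\sqrt{n_c}\,\sup_t\,(\hat F_N(t)-F(t))>\lambda\ \Big|\ \mathcal G_N\Big)\le e^{1-2\lambda^2},$$

and the same bound holds for $F-\hat F_N$.

**Proof:** Fix the weights; we may suppose $2\lambda^2\ge1$. In each cluster with $W_j>0$, independently choose one unit with probabilities $w_{jl}/W_j$ and give it weight $W_j$. The resulting estimator $F^*$ satisfies (3.1) with effective size $n_c$. Its mean given the data is $\hat F_N$.

Let $K$ and $K^*$ be the normalized suprema for $\hat F_N$ and $F^*$. The function $\varphi(k)=(2k^2-2\lambda^2+1)_+$ is convex and nondecreasing on $[0,\infty)$. By Jensen's inequality,

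$$P(K>\lambda)\le E\varphi(K)\le E\varphi(K^*)\le\int_{2\lambda^2-1}^\infty e^{-v}\,dv=e^{1-2\lambda^2}.$$

The lower deviation is treated in the same way. •

## 4. TIGHTNESS AND CONVERGENCE OF THE SAMPLE EMPIRICAL PROCESS

Throughout this section, (M) holds with $F$ uniform on $[0,1]$.

**Definition 4.1. Normalized sample empirical process.** We set

$$\hat\alpha_N(t)=\sqrt{n_e}\,(\hat F_N(t)-t),\qquad 0\le t\le1.$$

**Theorem 4.1. Tightness bound and rate.** For every system of weights, the following hold.

(a) If $\varepsilon>0$, $0<\delta\le1/2$ and $0\le u\le1-\delta$, then

$$P_{d,m}\Big(\sup_{u\le t\le u+\delta}|\hat\alpha_N(t)-\hat\alpha_N(u)|>\varepsilon\ \Big|\ \mathcal G_N\Big)\le2\exp\Big\{-\frac{\varepsilon^2}{2(1-\delta)(\delta+\rho_N\varepsilon/3)}\Big\}.$$

(b) For every $\lambda>0$,

$$0\le e^{-2\lambda^2}-P_{d,m}\Big(\sup_t\hat\alpha_N(t)>\lambda\ \Big|\ \mathcal G_N\Big)\le2\rho_N.$$

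In particular, the right side of (3.1) cannot be lowered at any $\lambda$.

**Proof:** Fix the weights and scale them so that $Q=1$. Then $\hat\alpha_N=V$ and $\rho:=\rho_N=\max_jw_j$.

Take independent unit-rate Poisson processes on the strips $(0,w_j)\times(0,\infty)$. Let $\tilde Y_j(t)$ be the largest first coordinate among points of strip $j$ with second coordinate at most $t$, or zero if there is none. Then $\tilde Y_j(t)$ has the law (3.3). The nondecreasing processes $\tilde Y=\sum_j\tilde Y_j$ and $Y$ have the same one-dimensional laws. Hence the passage time $\tilde\tau$ of $\tilde Y$ above $x$ has the law of $\tau$.

(a) Let $C(t)\ge\tilde Y(t)$ be the sum of all first coordinates up to time $t$. For $c>0$ and $\eta=2c/(1+2c\rho/3)$,

$$\log Ee^{\eta C(t)}=t\sum_j\frac{e^{\eta w_j}-1-\eta w_j}{\eta}\le\frac{t\eta}{2(1-\eta\rho/3)}=ct.$$

Since $C$ is compound Poisson, $e^{\eta C(t)-ct}$ is a supermartingale. Stopping at $\tilde\tau$ gives

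$$Ee^{-c\tau}\le\exp\Big\{-\frac{2xc}{1+2c\rho/3}\Big\}. \tag{4.1}$$

Rotating the $U_j$ modulo one reduces (a) to $u=0$. Choose $x=\varepsilon/(2(1-\delta))$ and $c=\varepsilon/(2\delta)$. The line $x(1-t)+ct$ is at most $\varepsilon$ on $[0,\delta]$. Lemma 3.1 and (4.1) therefore bound the probability of an upper deviation by the stated exponential. For lower deviations, reverse time and interchange $x$ and $c$. This can only decrease the right side of (4.1).

(b) The first inequality is (3.1). For the second, let $x=\lambda$ and suppose first that $2\lambda\rho<1$. The process

$$\tilde Y(t)-\frac12\int_0^t\sum_j(w_j-\tilde Y_j(v))^2\,dv$$

is a martingale. Before $\tilde\tau$, the sum in the integrand is at least $1-2\lambda\rho$. Up to and including $\tilde\tau$, we have $\tilde Y\le\lambda+\rho$. Optional stopping and monotone convergence give

$$E\tau\le\frac{2(\lambda+\rho)}{1-2\lambda\rho}.$$

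By Lemma 3.1 and Jensen's inequality,

$$P(\sup V>\lambda)\ge e^{-\lambda E\tau}\ge e^{-2\lambda^2}\exp\Big\{-\frac{2\lambda\rho+4\lambda^3\rho}{1-2\lambda\rho}\Big\}.$$

For $A\ge0$ and $0\le B<1$, we have $1-e^{-A/(1-B)}\le\min\{1,A/(1-B)\}\le A+B$. The difference in (b) is therefore at most

$$4\rho(\lambda+\lambda^3)e^{-2\lambda^2}.$$

This bound is trivially valid when $2\lambda\rho\ge1$. It is less than $2\rho$, since $\lambda e^{-2\lambda^2}<0.31$ and $\lambda^3e^{-2\lambda^2}<0.15$. •

We can now recover weak convergence. For deterministic weights, sufficiency in the next statement is classical; see Koul (1970) and Shorack and Wellner (1986, Chapter 3).

**Corollary 4.1. Weak convergence.** The process $\hat\alpha_N$ converges in $D[0,1]$ to a Brownian bridge $\mathbb B$ if and only if $\rho_N\to0$ in $P_{d,m}$. In that case, if $\mathcal G_N$-measurable random vectors $T_N$ converge in law to $T$, then $(T_N,\hat\alpha_N)$ converges to $(T,\mathbb B)$, with $T$ and $\mathbb B$ independent.

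**Proof:** Consider deterministic weights with $\rho_N\to0$. Lindeberg's theorem gives the finite-dimensional limits. The bound in Theorem 4.1(a) tends to $2e^{-\varepsilon^2/(2\delta(1-\delta))}$, which is $o(\delta)$. Tightness follows from Billingsley (1968, Theorems 8.3 and 15.5).

This holds along every such sequence of weights. For random weights with $\rho_N\to0$ in probability, it follows that $E[\varphi(\hat\alpha_N)\mid\mathcal G_N]\to E\varphi(\mathbb B)$ in probability for each bounded continuous $\varphi$. Both convergence statements follow.

Conversely, the largest jump of $\hat\alpha_N$ equals $\rho_N$ almost surely. It must tend to zero in probability if the limit is continuous. •

**Remark 4.1.** The process in Rubin-Bleuer (2003) is $\sqrt{n/n_e}\,\hat\alpha_N$, where $n$ is the expected sample size. Consider simple random, Poisson or with-replacement sampling, with $n=O(N)$ and with the $\pi_j$, or the $np_j$, bounded away from zero. Then $W/N\to1$ in probability and $\sum_jw_j^4=O_P(N)$. Hence $n/n_e=O_P(1)$ and $\rho_N=O_P(N^{-1/4})$, and her tightness conclusion follows. If $n/n_e$ converges in probability to a constant $\kappa$, the limit is $\sqrt\kappa\,\mathbb B$.

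## APPENDIX

We use the functions defined in the proof of Theorem 3.1.

**Lemma A.1.** Fix $0<r<1$ and positive numbers $z_1,\dots,z_m$. Put

$$\langle\varphi\rangle=\sum_j\int_0^{z_j}\varphi(z)\,dz,\qquad d=\frac{\langle\xi(1+b)\rangle}{\langle zb^2\rangle}.$$

Then

$$d\,\langle g+zb^3\rangle\ge\langle\xi(2+b+b^2)\rangle.$$

**Proof:** For $z>0$ define

$$A=\xi(1+b),\qquad C=zb^2,\qquad f_1=b+\frac g{zb^2},\qquad f_2=b+\frac2{1+b}.$$

Both $f_1$ and $f_2$ extend continuously to $z=0$, with value $2$. We must prove $d\langle Cf_1\rangle\ge\langle Af_2\rangle$.

*Two lower bounds for $f_1$.* The function $b$ decreases from $1$ to $0$, and $b_z=-b^2(1-(1-r)b)$. Therefore

$$z=\int_b^1\frac{dv}{v^2(1-(1-r)v)},\qquad g=\int_b^1\frac{v\,dv}{1-(1-r)v}. \tag{A.1}$$

The functions $v^3$ and $1/(1-(1-r)v)$ are increasing. Chebyshev's integral inequality for the measure $v^{-2}dv$ on $[b,1]$ gives

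$$\frac gz\ge\frac{\int_b^1v\,dv}{\int_b^1v^{-2}\,dv}=\frac{b(1+b)}2. \tag{A.2}$$

Consequently,

$$f_1\ge b+\frac{1+b}{2b}\ge\max\Big\{f_2,\ \frac12+\sqrt2\Big\}. \tag{A.3}$$

Next, substituting (3.4) into $(zb)_z=b-rzab^2$ gives

$$b^3+rb^2-(zb)_z=rb^3\Big[1-(1-r)\{(2-y)e^y-2\}\Big].$$

This is nonnegative because $(2-y)e^y\le e<3$. Integrating, and using that $b$ decreases, we find $zb\le g(1+r/b)$. Hence

$$f_1\ge b+\frac1{b+r}\ge2-r. \tag{A.4}$$

*Reduction to a pointwise inequality.* Let $f_*(z)=\min_{0\le v\le z}f_1(v)$. The ratio

$$\frac AC=\frac{1+1/b}{r+(1-r)y/(e^y-1)}$$

is increasing in $z$ and is at least $2$. Thus $d\ge2$, and $dC-A$ changes sign once, from positive to negative. Since $\langle dC-A\rangle=0$ and $f_*$ is nonincreasing,

$$\langle f_*(dC-A)\rangle\ge0.$$

As $f_1\ge f_*$, it is now enough to prove

$$2C(f_1-f_*)\ge A(f_2-f_*) \tag{A.5}$$

at every $z>0$.

*The case $b\ge1/8$.* The function $v\mapsto v+2/(1+v)$ decreases on $[0,\sqrt2-1]$ and increases on $[\sqrt2-1,1]$. If $b\ge\sqrt2-1$, then $f_2$ is decreasing on $[0,z]$, so (A.3) gives $f_*(z)\ge f_2(z)$. If $1/8\le b\le\sqrt2-1$, then

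$$f_2\le\frac{137}{72}<\frac12+\sqrt2\le f_*.$$

In both situations the right side of (A.5) is nonpositive.

*The case $b<1/8$.* Put $\beta=2-f_*$. By (A.3) and (A.4), $0\le\beta\le\min\{r,1/10\}$. Since $f_2\le2$ and $r\xi=1-b$,

$$A(f_2-f_*)\le\beta A=\frac{\beta(1-b^2)}r\le\min\Big\{1,\frac1{10r}\Big\}.$$

By (A.2), $zb\le2g$. Therefore

$$2C(f_1-f_*)\ge2C(f_1-2)\ge2g-4zb^2\ge(2-8b)g\ge g.$$

If $r\ge1/4$, then (A.1) gives $g\ge\int_{1/8}^1v\,dv>2/5\ge1/(10r)$. If $r<1/4$, it gives

$$g\ge\int_{1/8}^1\frac{4v}{4-3v}\,dv=\frac{16}9\log\frac{29}8-\frac76>1.$$

This proves (A.5), and with it the lemma. •
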